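# Random Reshuffling Can Make Stochastic Bregman PDMM Diverge at Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Bregman parallel direction method of multipliers (BPDMM) solves distributed convex problems at rate $O(1/T)$ when the updating nodes are sampled uniformly and independently. We show that this guarantee does not extend to sampling without replacement. For every network with at least four nodes and every admissible averaging matrix, we construct a linear program on the probability simplex on which entropic BPDMM diverges under random reshuffling with one node per iteration. This holds for every penalty and dual step size, from a suitable initial point, with probability arbitrarily close to one. All nodes have the same minimizer, yet each local cost tends to its largest feasible value and the multipliers grow linearly. In contrast, we prove that every fixed cyclic order retains the $O(1/T)$ rate for all strongly convex mirror maps, over a step size range that contains the original one.

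## I. Introduction

In distributed optimization, the nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ cooperate to solve
$$
\underset{x\in\mathcal X^{|\mathcal V|}}{\text{minimize}}\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to}\quad x_i=x_j,\ \ \forall\{i,j\}\in\mathcal E, \tag{1}
$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and the convex function $f_i$ is private to node $i$.

BPDMM [2] builds on Bregman ADMM [3] and solves (1) with a Bregman divergence in place of the usual quadratic penalty. Following randomized multiplier methods such as [4], Yu and Açıkmeşe [1] proved that only a fraction $\omega$ of the nodes needs to update at each iteration. Their proof uses a fresh uniform sample every time. Two common alternatives are to visit the nodes in a fixed cyclic order, and to visit them in a new random order in each pass, which is called random reshuffling.

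Experience with multi-block ADMM favors reshuffling. The cyclic order can diverge [5], and no problem-independent reduction of the dual step repairs it [6]. Random permutation converges in expectation on nonsingular linear systems [7] and on a class of quadratic programs [8]. Some negative results on changing orders are also known. Reshuffled stochastic gradient descent can be slower than independent sampling [9]. ADMM can diverge if its blocks are randomly reassembled [10], or if its update order alternates deterministically [11, Sec. 4.2]. We know of no published convex example where reshuffling diverges at every step size while independent sampling and all cyclic orders converge.

In this paper, we show that BPDMM has such an example on every network with at least four nodes. The table summarizes the results, with $\rho$ the penalty, $\tau$ the dual step size and $\kappa$ the strong convexity modulus of the mirror map.

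| Activation rule | Step sizes | Behavior |
|---|---|---|
| Independent uniform [1] | $\tau<\rho\omega\kappa/(2-\omega)$ | $O(1/T)$ in expectation |
| Fixed cyclic (Theorem 1) | $\tau<\rho\omega\kappa/(2-2\omega)$ | $O(1/T)$ |
| Reshuffling of single nodes (Theorem 2) | all $\rho,\tau>0$ | can diverge |

Ergodic $O(1/T)$ rates under sequential node updates were known for other distributed multiplier methods with quadratic penalties [12], [13]. Our cyclic result covers all strongly convex mirror maps. The Bregman counterexamples of [14], [15] use specially designed mirror maps, whereas ours uses the negative entropy, as do the experiments in [1].

Section II fixes notation and assumptions, and Section III describes the algorithm and the activation rules. Section IV treats cyclic orders, Section V constructs the divergent example, and Section VI lists remaining questions. Complete proofs are in the Appendix.

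## II. Preliminaries and Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $u[k]$ for the $k$-th entry of $u$, $\mathbf e_k$ for the $k$-th unit vector and $\mathbf 1$ for the vector of ones. The function $\delta_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere, and $\mathbb I[\cdot]$ is the $0/1$ indicator of an event. Logarithms of vectors are entrywise.

### B. Mirror maps and Bregman divergence

A mirror map $\phi$ on an open convex set $\mathcal D$ is differentiable and strictly convex, with a gradient that is onto and diverges at the boundary of $\mathcal D$. Its divergence $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$ satisfies
$$
\langle\nabla\phi(u)-\nabla\phi(v),w-u\rangle=B_\phi(w,v)-B_\phi(w,u)-B_\phi(u,v). \tag{2}
$$

### C. Graphs and distributed optimization

Let $m=|\mathcal V|$, let $P$ be an averaging matrix on $\mathcal G$, and put $Q=I-P$. Both matrices act blockwise on stacked vectors. The neighbors of $i$ are $\mathcal N(i)=\{j\ne i:P_{ij}>0\}$. We work in the setting of [1].

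**Assumption 1.**

(a) Each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

(b) There are $x^\star\in\mathcal X$ and $\mu^\star\in\mathbb R^{mn}$ with $-(Q\mu^\star)_i\in\partial(f_i+\delta_{\mathcal X})(x^\star)$ for all $i$.

(c) The mirror map $\phi$ is finite on $\mathcal X\subseteq\overline{\mathcal D}$, and $B_\phi(u,v)\ge\frac\kappa2\|u-v\|^2$ for $u\in\mathcal X$ and $v\in\mathcal X\cap\mathcal D$. The subproblems (3a) and (3b) below have solutions in $\mathcal X\cap\mathcal D$.

(d) $P$ is symmetric, stochastic, irreducible and positive semi-definite.

The $\alpha$-strong convexity in the $l_p$ norm assumed in [1] gives $\kappa=\alpha\min\{1,n^{2/p-1}\}$. We measure error by the consensus residual $\|Qx\|$ and the running duality gap
$$
\Gamma(x)=\sum_i\Gamma_i(x_i),\qquad \Gamma_i(u)=f_i(u)-f_i(x^\star)+\langle(Q\mu^\star)_i,u-x^\star\rangle .
$$
By (b), each $\Gamma_i$ is nonnegative on $\mathcal X$.

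## III. Stochastic BPDMM and Its Activation Rules

**Algorithm 1** (stochastic BPDMM [1]). Choose $\rho,\tau>0$, $x^0\in(\mathcal X\cap\mathcal D)^m$ and $\mu^0\in\mathbb R^{mn}$. For $t=0,1,\ldots$, select $\mathcal S_{t+1}\subset\mathcal V$ and compute
$$
y_i^t=\arg\min_{y\in\mathcal X}\ \sum_jP_{ij}B_\phi(y,x_j^t),\qquad i\in\mathcal S_{t+1}, \tag{3a}
$$
$$
x_i^{t+1}=\arg\min_{x\in\mathcal X}\ f_i(x)+\langle x,(Q\mu^t)_i\rangle+\rho B_\phi(x,y_i^t),\qquad i\in\mathcal S_{t+1}. \tag{3b}
$$
Set $x_i^{t+1}=x_i^t$ at the other nodes, and then
$$
\mu^{t+1}=\mu^t+\tau Qx^{t+1}. \tag{3c}
$$

Node $i$ is *activated* at time $t$ if $i\in\mathcal S_t$, and is *idle* otherwise. We compare three rules.

(a) *Independent sampling.* The sets $\mathcal S_t$ are independent uniform subsets of size $\omega m$. For $\tau<\rho\omega\kappa/(2-\omega)$, the expected gap and expected squared consensus residual of the averaged iterate are $O(1/T)$ [1, Corollary 1].

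(b) *Cyclic order.* The nodes are partitioned into $K\ge2$ blocks, which are activated in a fixed periodic order. Here $\omega=1/K$.

(c) *Random reshuffling.* Time is divided into epochs of $m$ iterations. In each epoch the nodes are activated one at a time, in an independent uniformly random order.

Step (3c) counts a value once for every iteration during which it is held. Step (3a) counts it only when some node reads it. The proof in [1] reconciles these two counts by taking the expectation over $\mathcal S_{t+1}$. This leaves two questions:

- Can the counts be reconciled without randomness?
- If an activation rule unbalances them, does a small enough $\tau$ compensate?

We show that the answers are yes and no, respectively.

## IV. Convergence under Cyclic Orders

Consider rule (b). Let $r_i^t\in\{0,\ldots,K-1\}$ be the number of iterations after time $t$ during which node $i$ stays idle, so that $\mathcal S_{t+1}=\{i:r_i^t=0\}$. Put
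$$
\bar\tau=\frac{\rho\kappa}{2(K-1)}=\frac{\rho\omega\kappa}{2-2\omega},\qquad e_i^{t,s}=\mathbb I[r_i^t\ge s]\,(x_i^t-x^\star),\qquad w_{ij}^t=\min\{r_i^t,r_j^t\}+\mathbb I[r_i^t\ne r_j^t].
$$
Our Lyapunov function is
$$
V(t)=\rho\,\Phi(t)+U(t)+\frac{\bar\tau}2E(t),
$$
where
$$
\Phi(t)=\sum_{i,j:\ r_i^t\le r_j^t}P_{ij}B_\phi(x^\star,x_j^t),\qquad E(t)=\frac12\sum_{i,j}P_{ij}w_{ij}^t\|x_i^t-x_j^t\|^2,
$$
$$
U(t)=\frac1{2\tau K}\Big\|\mu^t-\mu^\star+\tau\sum_{s=1}^{K-1}Qe^{t,s}\Big\|^2-\frac\tau2\sum_{s=0}^{K-1}\|Qe^{t,s}\|^2 .
$$
The term $\Phi$ weights each current value by the reads it has yet to receive. The term $U$ adds to the multiplier the increments that the current values have yet to produce. Although $U$ can be negative, $V$ cannot.

**Lemma 1.** *Under Assumption 1 and a cyclic order, if $\tau\le\bar\tau$, then*
$$
0\le V(t)\le\frac\omega\tau\|\mu^t-\mu^\star\|^2+\frac{5\rho}2\sum_iB_\phi(x^\star,x_i^t).
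$$

**Theorem 1 (Cyclic convergence).** *Under Assumption 1 and a cyclic order, if $\tau<\bar\tau$, then*
$$
V(t)-V(t+1)\ge\sum_{i\in\mathcal S_{t+1}}\Gamma_i(x_i^{t+1})+\frac{\bar\tau-\tau}2\|Qx^t\|^2 .
$$
*In particular, $\Gamma(x^t)\to0$ and $Qx^t\to0$.*

The proof starts from the one-node inequality used in [1], [2]. Its divergence terms telescope through $\Phi$ and its multiplier terms through $U$. The remainder $\frac\tau2\|Qx^t\|^2$ is absorbed using $E$. Summing over time gives a rate.

**Corollary 1 (Iteration complexity).** *Under the hypotheses of Theorem 1, the average $\bar x^T=\frac1T\sum_{t=K}^{T+K-1}x^t$ satisfies*
$$
\Gamma(\bar x^T)\le\frac{V(0)}{\omega T},\qquad\|Q\bar x^T\|^2\le\frac{2V(0)}{(\bar\tau-\tau)T}.
$$

## V. Divergence under Random Reshuffling

We now consider rule (c). We first find a bias in the waiting times, then design a finite-state protocol that exploits it, and finally build a linear program on which Algorithm 1 executes that protocol.

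### A. A bias in the waiting times

Fix a node $o$, and let $t_k$ be its activation time in epoch $k$. Let $T_i(t)$ be the first activation time of $i$ strictly after $t$. For nonempty $J\subseteq\mathcal N(o)$, define
$$
W_k=\sum_iP_{oi}\big(T_i(t_k)-t_k\big),\qquad G(J)=\mathbb E\big[W_k\mid o\text{ precedes all of }J\text{ in epoch }k\big].
$$
Under a cyclic order, the waiting time $W_k$ is constant. Under independent sampling, its conditional mean given the past is constant. Reshuffling behaves differently.

**Lemma 2.** *If $m\ge4$ and $P$ satisfies Assumption 1(d), there are a node $o$, a nonempty set $J\subset\mathcal N(o)$ and a node $l\in\mathcal N(o)\setminus J$ with $G(J)\ne G(J\cup\{l\})$.*

### B. A protocol that exploits the bias

A *script* consists of a finite message set $\Sigma$ and, for each node $i$, a set $\mathcal L_i\subseteq\mathcal N(i)$ and a map $F_i:\Sigma^{\mathcal L_i}\to\Sigma$. The elements of $\mathcal A_i=\Sigma^{\mathcal L_i}$ are the *labels* of node $i$. Labels of different nodes are regarded as distinct.

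At time $t$, node $i$ holds a label $a_i^t$ and broadcasts $F_i(a_i^t)$. An idle node keeps its label. An activated node records what it hears:
$$
a_i^{t+1}=\big(F_j(a_j^t)\big)_{j\in\mathcal L_i}. \tag{4}
$$

**Lemma 3.** *Under the hypotheses of Lemma 2, there are a script with initial labels, a number $u(a)\in[-\frac14,\frac14]$ for each label $a$, vectors $\bar u,\beta^0\in\mathbb R^m$ with $h:=Q^2\bar u\neq0$, and $\gamma>0$, such that the following hold.*

*(a) For every sequence of epoch orders, there are vectors $\beta^t$ in a fixed bounded subset of $\mathbb R^m$ whose entries do not change at idle nodes, and which satisfy, at the activated node $i$,*
$$
-2h_i\,u(a_i^{t+1})=\beta_i^{t+1}-(P\beta^t)_i+\gamma. \tag{5}
$$

*(b) Under random reshuffling, $\frac1T\sum_{t=1}^Tu(a_i^t)\to\bar u_i$ almost surely for every $i$.*

Think of $u(a)$ as one coordinate of a node's iterate. By (b), step (3c) drives $Q\mu^t$ to infinity in the direction $h$. By (a), multipliers in that direction push the iterates away from the solution, whichever orders are drawn.

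### C. The linear program

Use three coordinates numbered $1,2,3$, one coordinate for each node, and one for each label. Let $n$ be their total number. The script in the Appendix gives $n\le25m+24^3$.

For $a\in\mathcal A_i$, let $Z_a$ consist of:

- coordinate $3$;
- the coordinates of all nodes other than $i$;
- the coordinates of all labels that misreport the broadcast of $a$, namely those $a'\in\mathcal A_j$ with $i\in\mathcal L_j$ whose $i$-th entry differs from $F_i(a)$.

For $0<\eta\le1/n$, let $v_a$ be the probability vector proportional to
$$
\tilde v_a[k]=\begin{cases}\frac12+u(a),&k=1,\\ \frac12-u(a),&k=2,\\ \eta,&k=a,\\ 0,&k\in Z_a,\\ \eta^2,&\text{otherwise}.\end{cases}
$$
Let $\mathcal X$ be the probability simplex, $\phi(x)=\sum_kx[k]\ln x[k]$ and $x^\star=\mathbf 1/n$. Define
$$
\mathcal C_i=\operatorname{conv}\big(\{x^\star\}\cup\{v_a:a\in\mathcal A_i\}\big),\qquad f_i(x)=1-n\,x[3]+\delta_{\mathcal C_i}(x). \tag{6}
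$$
On $\mathcal C_i$, the cost $f_i$ takes values in $[0,1]$ and vanishes only at $x^\star$. Thus every node could find the solution on its own. Assumption 1 holds with $\mu^\star=0$ and $\kappa=1$, and the iterates are strictly positive because $\mathcal C_i$ contains $x^\star$. Hence both [1] and Corollary 1 apply to this problem, from every initial point.

**Theorem 2 (Divergence).** *Let $m\ge4$, let $P$ satisfy Assumption 1(d), and fix $\eta$ small enough, depending only on $P$. For all $\rho,\tau,\varepsilon>0$ there is an initial point $(x^0,\mu^0)$, with $x_i^0\in\mathcal C_i$ strictly positive, such that with probability at least $1-\varepsilon$, Algorithm 1 with random reshuffling on problem (6) satisfies all of the following.*

*(a) For every $i$, $f_i(x_i^t)\ge\frac12$ for all $t$, and $f_i(x_i^t)\to1$.*

*(b) $\|\mu^t\|\ge\tau t\|h\|$ for all $t$.*

*(c) $\liminf_{T\to\infty}\big\|Q\,\frac1T\sum_{t=1}^Tx^t\big\|\ge\|h\|>0$.*

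The idea is that $x_i^t$ stays exponentially close to the vertex $v_{a_i^t}$. Its entries on $Z_{a_i^t}$ are then tiny, and step (3a) is a geometric average, so a listening neighbor pays heavily for any label that misreports the broadcast. This enforces (4). The multipliers grow by Lemma 3(b), and by Lemma 3(a) they press the iterates still closer to the vertices.

A nonzero $\mu^0$ is not essential. Adding $\langle(Q\mu^0)_i,\cdot\rangle$ to each $f_i$ leaves the objective of (1) unchanged at consensus and produces the same primal iterates from zero multipliers. Two natural repairs also fail.

**Corollary 2.** *Let $m\ge4$ and let $P$ satisfy Assumption 1(d). For each modification below, there is a problem of the form (6) with the following property. For all parameter values and all $\varepsilon>0$, some initial point gives $f_i(x_i^t)\ge\frac12$ for all $i$ and $t$, with probability at least $1-\varepsilon$ under random reshuffling.*

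*(a) The step $\tau$ is replaced by a deterministic nonincreasing sequence $\tau_t>0$.*

*(b) The multipliers are updated only at the end of each epoch, as in [7].*

## VI. Conclusions

The $O(1/T)$ guarantee of stochastic BPDMM extends to every fixed cyclic order with no loss in the step size range of [1]. It does not extend to random reshuffling of single nodes, for any step size, on any network with at least four nodes. Our example uses local constraints, the entropic mirror map and an initial point near the boundary of the simplex. We leave open whether reshuffling is safe at small step sizes with quadratic augmentation or with finite-valued Lipschitz costs.

## References

[1] Y. Yu and B. Açıkmeşe, "Stochastic Bregman parallel direction method of multipliers for distributed optimization," arXiv:1902.09695, 2019.

[2] Y. Yu, B. Açıkmeşe, and M. Mesbahi, "Bregman parallel direction method of multipliers for distributed optimization via mirror averaging," *IEEE Control Syst. Lett.*, 2018.

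[3] H. Wang and A. Banerjee, "Bregman alternating direction method of multipliers," *NIPS*, 2014.

[4] H. Wang, A. Banerjee, and Z.-Q. Luo, "Parallel direction method of multipliers," *NIPS*, 2014.

[5] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, 2016.

[6] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," arXiv:2608.14396, 2026.

[7] R. Sun, Z.-Q. Luo, and Y. Ye, "On the efficiency of random permutation for ADMM and coordinate descent," arXiv:1503.06387.

[8] C. Chen, M. Li, X. Liu, and Y. Ye, "Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: Convergence analysis and insights," arXiv:1508.00193.

[9] C. De Sa, "Random reshuffling is not always better," *NeurIPS*, 2020.

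[10] K. Mihić, M. Zhu, and Y. Ye, "Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization," arXiv:1903.01786.

[11] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," arXiv:1511.06324.

[12] E. Wei and A. Ozdaglar, "Distributed alternating direction method of multipliers," *IEEE CDC*, 2012.

[13] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, 2018.

[14] R.-A. Dragomir, A. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," arXiv:1911.08510.

[15] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

## Appendix

Assumption 1(d) gives $0\preceq Q\preceq I$. Hence every stacked vector $x$ satisfies
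$$
\|Qx\|^2\le\langle x,Qx\rangle=\frac12\sum_{i,j}P_{ij}\|x_i-x_j\|^2\le\|x\|^2. \tag{7}
$$

### A. Lemma 1

*Proof.* Drop the superscript $t$ and write $e_j=x_j-x^\star$. Applying (7) to each $e^{t,s}$ gives
$$
\sum_{s=0}^{K-1}\|Qe^{t,s}\|^2\le\frac12\sum_{i,j}P_{ij}\big(\min\{r_i,r_j\}+1\big)\|e_i-e_j\|^2+\sum_{r_i<r_j}P_{ij}(r_j-r_i)\|e_j\|^2 .
$$
The first term exceeds $E$ by
$$
\frac12\sum_{r_i=r_j}P_{ij}\|e_i-e_j\|^2\le2\sum_{r_i=r_j}P_{ij}\|e_j\|^2 .
$$
By strong convexity, the whole right side is therefore at most
$$
E+2(K-1)\sum_{r_i\le r_j}P_{ij}\|e_j\|^2\le E+\frac{2\rho}{\bar\tau}\Phi .
$$
So $U\ge-\frac{\bar\tau}2E-\rho\Phi$, that is, $V\ge0$.

For the upper bound, let $B=\sum_iB_\phi(x^\star,x_i)$, so that $\Phi\le B$ and $\|e\|^2\le2B/\kappa$. Since $w_{ij}\le K-1$, inequality (7) gives $\frac{\bar\tau}2E\le\frac\rho2B$. Finally,
$$
U\le\frac{\|\mu-\mu^\star\|^2}{\tau K}+\frac{\tau(K-1)^2}K\|e\|^2\le\frac\omega\tau\|\mu-\mu^\star\|^2+\rho B.\qquad\square
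$$

### B. Theorem 1 and Corollary 1

*Proof.* Let $\mathcal S=\mathcal S_{t+1}$ and put
$$
d_i=\mathbb I[i\in\mathcal S]\,(x_i^{t+1}-x^\star),\qquad\Delta=\sum_{i\in\mathcal S}\sum_jP_{ij}\|x_i^{t+1}-x_j^t\|^2 .
$$
As in [1], [2], the optimality conditions of (3b) and (3a), together with (2), give for $i\in\mathcal S$
$$
\Gamma_i(x_i^{t+1})+\langle(Q(\mu^t-\mu^\star))_i,d_i\rangle\le\rho\big[B_\phi(x^\star,y_i^t)-B_\phi(x^\star,x_i^{t+1})-B_\phi(x_i^{t+1},y_i^t)\big],
$$
$$
B_\phi(x^\star,y_i^t)\le\sum_jP_{ij}\big[B_\phi(x^\star,x_j^t)-B_\phi(y_i^t,x_j^t)\big].
$$
Strong convexity gives $B_\phi(x_i^{t+1},y_i^t)+B_\phi(y_i^t,x_j^t)\ge\frac\kappa4\|x_i^{t+1}-x_j^t\|^2$.

Pairs of idle nodes contribute equally to $\Phi(t)$ and $\Phi(t+1)$. The remaining pairs are those with $i\in\mathcal S$ in $\Phi(t)$, and those with $j\in\mathcal S$ in $\Phi(t+1)$. Thus
$$
\Phi(t)-\Phi(t+1)=\sum_{i\in\mathcal S}\Big[\sum_jP_{ij}B_\phi(x^\star,x_j^t)-B_\phi(x^\star,x_i^{t+1})\Big].
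$$
Combining these facts,
$$
\sum_{i\in\mathcal S}\Gamma_i(x_i^{t+1})+\langle\mu^t-\mu^\star,Qd\rangle\le\rho\big(\Phi(t)-\Phi(t+1)\big)-\frac{\rho\kappa}4\Delta. \tag{8}
$$

Next, $e^{t+1,s}=e^{t,s+1}+d$ for $0\le s\le K-1$, and $e^{t,K}=0$. By (3c), the vector in the first norm of $U$ increases by $\tau KQd$. Expanding the squares gives
$$
U(t+1)-U(t)=\langle\mu^t-\mu^\star,Qd\rangle+\frac\tau2\|Qx^t\|^2. \tag{9}
$$

We also claim that
$$
E(t+1)-E(t)+\langle x^t,Qx^t\rangle\le(K-1)\Delta. \tag{10}
$$
Expand the left side over pairs of nodes using (7).

- If both nodes are idle, then $w_{ij}^{t+1}=w_{ij}^t-1$ and the pair contributes zero.
- If $i\in\mathcal S$ and $j\notin\mathcal S$, then $w_{ij}^t=1$. The pairs $(i,j)$ and $(j,i)$ together contribute at most $(K-1)P_{ij}\|x_i^{t+1}-x_j^t\|^2$.
- If both nodes are in $\mathcal S$, then $w_{ij}^t=0$ and $w_{ij}^{t+1}=K-1$.

The pairs of the last kind contribute at most $K-1$ times
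$$
\frac12\sum_{i,j\in\mathcal S}P_{ij}\big(\|x_i^{t+1}-x_j^{t+1}\|^2+\|x_i^t-x_j^t\|^2\big)=\sum_{i,j\in\mathcal S}P_{ij}\|x_i^{t+1}-x_j^t\|^2-\langle x^{t+1}-x^t,P(x^{t+1}-x^t)\rangle .
$$
Since $P\succeq0$, this proves (10). Substituting (9) and (10) into (8), and using (7), gives the inequality of Theorem 1.

Sum this inequality over $t$ and use $V\ge0$. From time $K$ on, every $x_i^t$ is the output of an activation, and each output is held for $K$ iterations. Hence
$$
\sum_{t\ge K}\Gamma(x^t)\le KV(0),\qquad\sum_{t\ge0}\|Qx^t\|^2\le\frac{2V(0)}{\bar\tau-\tau}.
$$
Both limits in Theorem 1 follow, and Jensen's inequality gives Corollary 1. $\square$

### C. Lemma 2

*Proof.* Generate the order in an epoch by sorting independent uniform variables $Y_i\in[0,1]$. Given the order, the mean of $Y_i$ is the position of $i$ divided by $m+1$. Measure time from the start of this epoch in units of $m+1$. A node's activation time in the following epoch then has mean
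$$
\ell=\frac{m+(m+1)/2}{m+1}=\frac32-\frac1{m+1}.
$$

Let $s=|J|$ and $p(J)=\sum_{i\in J}P_{oi}$, and condition on $o$ preceding all of $J$. Then $Y_o$ is the minimum of $s+1$ uniform variables, so
$$
\mathbb EY_o=\frac1{s+2},\qquad\mathbb EY_o^2=\frac2{(s+2)(s+3)}.
$$
In our units, the mean of $t_k$ is $\mathbb EY_o$. The mean of $T_i(t_k)$ is $\ell$ for $i=o$, is $\mathbb E[(1+Y_o)/2]$ for $i\in J$, and is $\mathbb E[\ell Y_o+(1-Y_o^2)/2]$ for every other $i$. Therefore
$$
\frac{G(J)}{m+1}=\ell P_{oo}+\frac{1-P_{oo}}2+H(J),
$$
where
$$
H(J)=\frac1{s+2}\Big[-1+\frac{p(J)}2+\big(1-P_{oo}-p(J)\big)\Big(\ell-\frac1{s+3}\Big)\Big].
$$

Suppose the lemma fails. Then at every node, $H$ is constant on the nonempty sets of neighbors. For $s=1$, the coefficient of $p(J)$ is $(\frac34-\ell)/3\ne0$. So edges that share a node have equal weights, and by irreducibility all positive off-diagonal entries of $P$ equal one number $p$.

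At a node of degree $d$ we now have
$$
(s+2)H(J)=-1+\frac{ps}2+p\ell(d-s)+p-\frac{p(d+3)}{s+3}.
$$
The right side is strictly concave in $s$, while the left side is affine. They cannot agree at $s=1,2,3$, so all degrees are at most two. The graph of $P$ is thus a path or a cycle.

At a node of degree two, equating the values of $H$ for $s=1$ and $s=2$ gives $p(4\ell-2)=1$, that is, $p=\frac{m+1}{4m}$. The matrix $Q$ is $p$ times the Laplacian of a graph containing a path on $m$ nodes. The largest Laplacian eigenvalue of that path is $4\cos^2\frac\pi{2m}$. Hence, for $m\ge4$,
$$
\lambda_{\max}(Q)\ge\frac{m+1}m\Big(1-\frac{\pi^2}{4m^2}\Big)>1,
$$
which contradicts $P\succeq0$. $\square$

### D. Lemma 3

*Proof.* Take $o,J,l$ from Lemma 2 and put $J^+=J\cup\{l\}$.

*Step 1: a bit driven by the orders.* Let $R_k$ be the set of nodes of $J^+$ that follow $o$ in epoch $k$. Put $R_0=I_0=\emptyset$ and $t_0=0$. For $k\ge1$, the set $I_k=R_k\setminus R_{k-1}$ consists of the nodes of $J^+$ that are idle throughout $(t_{k-1},t_k)$. Starting from $z_{-1}=z_0=0$, define
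$$
\chi_k=\mathbb I[I_k=\{l\}],\qquad z_k=\begin{cases}\chi_{k-1},&I_k=J,\\ z_{k-1},&\text{otherwise}.\end{cases}
$$
Let $c_k\in\mathbb Z/3\mathbb Z$ count the indices $1\le k'\le k$ with $I_{k'}\ne J^+$. Set
$$
M_k=(c_k,\chi_k,z_k,z_{k-1})\quad(k\ge0),\qquad M_{-1}=(-1,0,0,0).
$$
These messages lie in $\Sigma=(\mathbb Z/3\mathbb Z)\times\{0,1\}^3$, which has $24$ elements.

*Step 2: a script that computes the bit.* Each neighbor of $o$ listens only to $o$ and rebroadcasts its label. Node $o$ listens to $J^+$. All other nodes listen to nobody and have a single label. Initially, every entry of every label is $M_{-1}$.

To define $F_o$, consider a label whose entries on a proper subset $I\subsetneq J^+$ have counter $c-1$, and whose other entries all equal $(c,\chi,z,z')$. Such a label determines $I$ and $c$, since $c-1\ne c+1$ modulo $3$. Map it to
$$
\big(c+1,\ \mathbb I[I=\{l\}],\ z^+,\ z\big),
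$$
where $z^+=\chi$ if $I=J$ and $z^+=z$ otherwise. On all other labels, define $F_o$ arbitrarily.

We show by induction that $o$ broadcasts $M_k$ during $[t_k,t_{k+1})$. This holds for $k=0$. At time $t_k$, the nodes of $J^+\setminus I_k$ hold $M_{k-1}$. A node of $I_k$ holds $M_{k-2}$: for $k=1$ this is the initialization, and otherwise the node was last activated in epoch $k-1$, before $o$. If such a node exists, then $I_{k-1}\ne J^+$, so $c_{k-2}=c_{k-1}-1$.

Consequently, if $I_k\ne J^+$, the map $F_o$ returns $M_k$. If $I_k=J^+$, the label of $o$ does not change. In that case $R_{k-1}=I_{k-1}=\emptyset$, which gives $M_k=M_{k-1}$. This completes the induction.

Put $\beta^t=z_k\mathbf e_o$ for $t_k\le t<t_{k+1}$. For a label $a\in\mathcal A_i$ with broadcast $(c,\chi,z,z')$, define
$$
\psi(a)=\begin{cases}z-P_{oo}z',&i=o,\\ -P_{io}z,&i\ne o.\end{cases}
$$
For every sequence of orders, the activated node then satisfies
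$$
\psi(a_i^{t+1})=\beta_i^{t+1}-(P\beta^t)_i. \tag{11}
$$

*Step 3: time averages.* Extend the epoch orders to a two-sided independent sequence. It carries a stationary version of $z_k$, namely $\chi_{k'-1}$ for the last $k'\le k$ with $I_{k'}=J$. Almost surely, this version agrees with the actual sequence for all large $k$. By the ergodic theorem, $\frac1T\sum_{t\le T}\psi(a_i^t)$ converges almost surely to a constant $\bar\psi_i$. We show that $\sum_i\bar\psi_i\ne0$.

A label adopted by $i$ at time $t$ is held for $T_i(t)-t$ iterations. The bit $z_k$ enters the value of $\psi$ adopted by $o$ at time $t_k$ with coefficient $1$. It enters each value adopted by a node $i$ during $(t_k,t_{k+1}]$ with coefficient $-P_{oi}$. Its total coefficient in $\sum_t\sum_i\psi(a_i^t)$ is therefore
$$
t_{k+1}-t_k-\sum_iP_{oi}\big(T_i(t_{k+1})-T_i(t_k)\big)=W_k-W_{k+1}. \tag{12}
$$
The variables $z_k$ and $W_k$ are bounded. Summation by parts gives, for the stationary version,
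$$
m\sum_i\bar\psi_i=\mathbb E\big[(z_k-z_{k-1})(W_k-G(J))\big].
$$

Condition on the epochs before $k$, which are independent of $(R_k,W_k)$. The bit can change only if $I_k=J$, which requires $R_{k-1}\subseteq\{l\}$. There are two cases.

- If $R_{k-1}=\{l\}$, then $z_k-z_{k-1}=(\chi_{k-1}-z_{k-1})\,\mathbb I[R_k\supseteq J]$. The conditional expectation is zero by the definition of $G(J)$.
- If $R_{k-1}=\emptyset$, then $\chi_{k-1}=0$, and $z_k-z_{k-1}=z_{k-1}\big(\mathbb I[R_k=J^+]-\mathbb I[R_k\supseteq J]\big)$.

Since $\mathbb P(R_k=J^+)=1/(|J|+2)$, we obtain
$$
m\sum_i\bar\psi_i=\mathbb P(R_{k-1}=\emptyset,\ z_{k-1}=1)\,\frac{G(J^+)-G(J)}{|J|+2}.
$$
The probability is positive, because the event occurs whenever $(R_{k-4},\ldots,R_{k-1})=(\emptyset,\{l\},J,\emptyset)$. By Lemma 2, the sum is nonzero. Changing the signs of $\psi$ and $\beta$ if necessary, we may assume $\sum_i\bar\psi_i<0$.

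*Step 4: positions.* The range of $Q^2$ is $\mathbf 1^\perp$. Choose $\bar u$ so that $h=Q^2\bar u$ has no zero entry, and scale it down until $2\langle h,\bar u\rangle<-\sum_i\bar\psi_i$. Define
$$
u(a)=\bar u_i+\frac{\bar\psi_i-\psi(a)}{2h_i},\qquad a\in\mathcal A_i .
$$
Then (b) holds, and $-2h_iu(a)=\psi(a)-\bar\psi_i-2h_i\bar u_i$.

The vector with entries $-\bar\psi_i-2h_i\bar u_i$ has a positive mean $\gamma$, so it equals $Q\zeta+\gamma\mathbf 1$ for some $\zeta$. Replacing $\beta^t$ by $\beta^t+\zeta$, we obtain (5) from (11). Finally, multiply $u,\bar u,h$ by a small positive number, and multiply $\beta,\gamma$ by its square. This preserves (a) and (b) and gives $|u(a)|\le\frac14$. $\square$

### E. Theorem 2

*Proof.* Constants in $O(\cdot)$ depend only on $P$ and the data of Lemma 3. They do not depend on $\eta,\rho,\tau,\varepsilon$, the time, or the orders drawn. Let $p_0$ be the smallest positive off-diagonal entry of $P$, and put
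$$
\xi=\mathbf e_1-\mathbf e_2,\qquad\underline c=\frac\gamma{2n},\qquad\overline c=\frac{4\gamma}{p_0}.
$$

*Step 1: points near the vertices.* For a label $a$ and a *depth* $b\ge0$, define
$$
x(a,b)=(1-q)v_a+qx^\star,\qquad q=\exp(-nb/|Z_a|)\le e^{-b}.
$$
Its entries equal $q/n$ on $Z_a$ and lie in $[\eta^2/2,1]$ elsewhere. Put
$$
\theta(a',a)=\frac n{|Z_a|}\sum_{k\in Z_a}v_{a'}[k],\qquad C_\eta=\ln(2/\eta^2).
$$
Then, for all $b\ge0$,
$$
\big|\langle\ln x(a,b),x^\star\rangle+b\big|\le C_\eta,\qquad\big|\langle\ln x(a,b),v_{a'}\rangle+\theta(a',a)b\big|\le C_\eta. \tag{13}
$$
The entries of each $\tilde v_a$ sum to a number in $[1,2]$. The definitions therefore give $\theta(a,a)=0$ and
$$
\begin{aligned}
\theta(a',a)&\le n\eta^2&&\text{if }a'\notin Z_a,\\
\theta(a',a)&\ge\eta/2&&\text{if }a'\in Z_a,\\
\theta(a',a)&\ge\eta^2/2&&\text{if }a\text{ and }a'\text{ belong to different nodes}.
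\end{aligned} \tag{14}
$$
The last bound holds because $Z_a$ contains the coordinate of the node that owns $a'$.

*Step 2: initialization.* Run the script on the same orders as the algorithm. For a parameter $N$, put $\Lambda_t=\tau(t+N)/\rho$, and let $\Omega_N$ be the event that
$$
\Big|\sum_{s=1}^t\big(u(a_i^s)-\bar u_i\big)\Big|\le\eta(t+N)\qquad\text{for all }i\text{ and }t.
$$
By Lemma 3(b), the supremum over $t$ of the left side minus $\eta t$ is almost surely finite. So $\mathbb P(\Omega_N)\to1$ as $N\to\infty$. Choose $N$ so large that
$$
\mathbb P(\Omega_N)\ge1-\varepsilon,\qquad e^{-\Lambda_0}\le\eta,\qquad\frac{C_\eta+n/\rho}{\Lambda_0}\le\eta,\qquad\frac{2m}N\le\eta^3. \tag{15}
$$
Start from
$$
x_i^0=x\big(a_i^0,\ \Lambda_0(\beta_i^0+\underline c\eta^{-2})\big),\qquad\mu_i^0=\tau N(Q\bar u)_i\,\xi .
$$

We prove by induction that on $\Omega_N$, for all $t$ and $j$,
$$
x_j^t=x(a_j^t,b_j^t),\qquad b_j^t=\Lambda_s(\beta_j^t+d_j^t),\qquad\underline c\eta^{-2}\le d_j^t\le\overline c\eta^{-2}. \tag{16}
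$$
Here $s$ is the last activation time of $j$ up to $t$, or $0$ if there is none. We take $\eta$ small enough that (16) implies $\beta_j^t+d_j^t\ge\underline c\eta^{-2}/2\ge1$.

The claim holds at $t=0$ and persists at idle nodes. Assume it holds up to time $t$. Let $i$ be the node activated at time $t+1$, and write $a=a_i^{t+1}$ and $\Lambda=\Lambda_{t+1}$.

*Step 3: the inputs of the update.* By (15) and (16), for $s\le t$,
$$
x_j^s=\tfrac12(\mathbf e_1+\mathbf e_2)+u(a_j^s)\,\xi+O(\eta).
$$
Summing (3c) and using $\Omega_N$ gives
$$
(Q\mu^t)_j=\rho\Lambda_t\big(h_j\xi+O(\eta)\big). \tag{17}
$$
No node waits more than $2m$ iterations for an activation. Hence the last condition in (15) gives $\Lambda_s/\Lambda=1+O(\eta^3)$ for the times $s$ in (16), and
$$
b_j^t/\Lambda=\beta_j^t+d_j^t+O(\eta). \tag{18}
$$

For the negative entropy, $\ln y_i^t$ equals $\sum_jP_{ij}\ln x_j^t$ up to a multiple of $\mathbf 1$. Such multiples do not affect optimality on the simplex. Up to one of them, the gradient of the smooth part of (3b) at $x(a,b)$, divided by $\rho$, is
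$$
g(b)=\frac{(Q\mu^t)_i-n\mathbf e_3}\rho+\ln x(a,b)-\sum_jP_{ij}\ln x_j^t .
$$

*Step 4: the new depth.* By (4), $a\notin Z_{a_j^t}$ for every $j$. Put $\theta_j=\theta(a,a_j^t)$. By (14),
$$
0\le\theta_j\le n\eta^2\le1,\qquad\frac{p_0\eta^2}2\le\sum_jP_{ij}\theta_j\le n\eta^2 .
$$
Using (13), (15), (17), (18), and then (5), we obtain uniformly in $b\ge0$
$$
\begin{aligned}
\frac{\langle g(b),x^\star-v_a\rangle}\Lambda&=-\frac b\Lambda+\sum_jP_{ij}(1-\theta_j)(\beta_j^t+d_j^t)-2h_iu(a)+O(\eta)\\
&=-\frac b\Lambda+\beta_i^{t+1}+\Big[\gamma+\sum_jP_{ij}(1-\theta_j)d_j^t\Big]+O(\eta).
\end{aligned}
$$
By the choice of $\underline c$ and $\overline c$, the bracket lies between $\underline c\eta^{-2}+\gamma/2$ and $\overline c\eta^{-2}-\gamma$.

For small $\eta$, the left side is positive at $b=0$. It is continuous in $b$ and negative for large $b$, so it vanishes at some $b>0$. Once the $O(\eta)$ error is below $\gamma/2$, this root satisfies
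$$
\underline c\eta^{-2}\le b/\Lambda-\beta_i^{t+1}\le\overline c\eta^{-2}. \tag{19}
$$

*Step 5: the new label.* Let $a'\in\mathcal A_i\setminus\{a\}$. The set $Z_a$ contains no label of node $i$, so $\theta(a',a)\le n\eta^2$. On the other hand, $a'$ differs from $a$ in some entry $j\in\mathcal L_i$, and then $a'\in Z_{a_j^t}$. At the root $b$, relations (13)–(19) give
$$
\begin{aligned}
\frac{\langle g(b),v_{a'}-v_a\rangle}\Lambda&=-\theta(a',a)\frac b\Lambda+\sum_jP_{ij}\big(\theta(a',a_j^t)-\theta_j\big)\frac{b_j^t}\Lambda+O(1)\\
&\ge\frac{p_0\underline c}{8\eta}-O(1),
\end{aligned}
$$
which is positive for small $\eta$.

Thus $v_a$ and $x^\star$ both minimize the linear function $\langle g(b),\cdot\rangle$ over $\mathcal C_i$, and so does their convex combination $x(a,b)$. This is the optimality condition for the strictly convex problem (3b). Hence $x_i^{t+1}=x(a,b)$, and (19) completes the induction. All restrictions on $\eta$ were independent of $\rho,\tau,\varepsilon$.

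*Step 6: conclusion.* On $\Omega_N$, the depths are at least $\Lambda_0$ and tend to infinity. Since $f_i(x(a,b))=1-q\ge1-e^{-b}$, part (a) follows. By (7) and (17), for small $\eta$,
$$
\|\mu^t\|\ge\|Q\mu^t\|\ge\tau(t+N)\big(\sqrt2\,\|h\|-O(\eta)\big)\ge\tau t\|h\|,
$$
which is (b). Part (c) follows from (b), because $Q\sum_{t=1}^Tx^t=(\mu^T-\mu^0)/\tau$. $\square$

### F. Corollary 2

*Proof.* (a) Use $\tau_1$ in the definition of $\mu^0$, and put $\Lambda_t=(\tau_1N+\sum_{s\le t}\tau_s)/\rho$. Since the steps are nonincreasing, summation by parts gives on $\Omega_N$
$$
\Big|\sum_{s=1}^t\tau_s\big(u(a_i^s)-\bar u_i\big)\Big|\le\eta\rho\Lambda_t .
$$
So (17) still holds. Also, $0\le\Lambda_{t+1}-\Lambda_t\le\Lambda_0/N$, which gives (18). The induction is otherwise unchanged, and all depths remain at least $\Lambda_0$.

(b) Write the step used at the end of each epoch as $m\tau$. In Lemma 3(b), average over the ends of epochs, so that every activation is counted once. The coefficient of $z_k$ becomes
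$$
1-\sum_iP_{oi}\,\#\{\text{activations of }i\text{ in }(t_k,t_{k+1}]\}.
$$
As in (12), this equals $W_k-W_{k+1}$, now with
$$
W_k=\sum_{i\ne o}P_{oi}\,\mathbb I[i\text{ precedes }o\text{ in epoch }k].
$$
For this variable, $G(J)=(1-P_{oo}-p(J))/(|J|+2)$, which decreases strictly when a neighbor is added to $J$. So the conclusion of Lemma 2 holds at any node with at least two neighbors. The rest of the proof of Lemma 3 applies, with $\sum_i\bar\psi_i$ in place of $m\sum_i\bar\psi_i$.

Define $\Omega_N$ using the sums $m\sum_{k\le t/m}(u(a_i^{km})-\bar u_i)$. Since $0\le t-m\lfloor t/m\rfloor<m\le\eta^3N$, relation (17) again holds. The induction in the proof of Theorem 2 then gives the claim. $\square$
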